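\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Pseudospectra of master equations\\ in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a sum of bounded, finite-range terms on a cubic lattice of $n$ sites, in any fixed dimension. If $\|[A,A^*]\|_2$ is of order $n$, we prove that the eigenvector condition number of $A$ is exponentially large in $n$. So is the $2$-norm of the resolvent, at every point whose depth in the numerical range is of order $n$. In particular, a large translation-invariant system is either normal or exponentially ill conditioned. If the terms are Markov generators, reversible or not, the resolvent bound holds in the $1$-norm with the largest Gershgorin disc in place of the numerical range.

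For the totally asymmetric exclusion process on a half-filled segment, the limiting $2$-norm pseudospectrum is found exactly from the ground-state energy of the XXZ spin chain. For mass-action networks with a bounded state space and a non-absorbing facet, the scaled resolvent is bounded off the range of the symbol and exponentially large on a dense open subset of it. This proves a quantitative form of a conjecture of Iserles and MacNamara on Michaelis--Menten kinetics.
\end{abstract}

\textbf{AMS}: 15A60, 47A10, 60J27, 60K35, 65F15, 82B23, 92C45

\section{Introduction}

Two classical results say where the eigenvalues of a matrix $A$ cannot be. One uses the numerical range $W(A)=\{\psi^*A\psi:\|\psi\|_2=1\}$, which Toeplitz and Hausdorff showed to be convex. The other is Gershgorin's. It is especially simple for a master equation $p'=Ap$, where $A$ is a \emph{graph Laplacian}: its off-diagonal entries are nonnegative and its columns sum to zero. With $q=\max_\sigma|A_{\sigma\sigma}|$, the two results give
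\begin{equation}\label{eq:classical}
\|(\lambda-A)^{-1}\|_2\le\frac1{\dist(\lambda,W(A))},\qquad
\|(\lambda-A)^{-1}\|_1\le\frac1{|\lambda+q|-q},
\end{equation}
outside $W(A)$ and outside the disc $|\lambda+q|\le q$, respectively. These enclosures are usually regarded as crude. We show that, for large systems of interacting particles, they mark the place where the resolvent becomes exponentially large. Recall that $\|(\lambda-A)^{-1}\|\ge1/\epsilon$ precisely when a perturbation of norm at most $\epsilon$ makes $\lambda$ an eigenvalue. Such points form the \emph{$\epsilon$-pseudospectrum} \cite{TE}.

Our starting point is the work of Iserles and MacNamara \cite{IM}, who computed very large pseudospectra for a model of isomerisation. They conjectured the same behaviour for Michaelis--Menten kinetics and many other models, and they asked for analytic descriptions of the regions involved. They also asked whether reversible product formation changes the picture, and whether the totally asymmetric exclusion process (TASEP) has an interesting pseudospectrum. We answer these questions in the limit of large systems.

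\subsection{Master equations on a lattice}

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with the maximum metric and $n=L^d$ sites. Each site has $m$ states, so vectors indexed by configurations $\sigma$ belong to $(\mathbb C^m)^{\otimes\Lambda}$. We call $A$ \emph{local} if
\begin{equation}\label{eq:local}
A=\sum_{x\in\Lambda}a_x,\qquad \|a_x\|_2\le J,
\end{equation}
where $a_x$ acts only on the sites within distance $r$ of $x$. These sites form \emph{the ball of $x$}. The numbers $d,m,r,J$ are fixed, and all constants may depend on them. The terms are otherwise arbitrary, so disordered rates and open or closed boundaries are included. Exclusion processes, contact processes and Glauber dynamics have this form. So do finite-range non-Hermitian spin Hamiltonians, and Lindblad generators in the Hilbert--Schmidt norm.

Write $\kappa(A)$ for the infimum of $\|V\|_2\|V^{-1}\|_2$ over eigenvector matrices $V$. It is infinite if $A$ is not diagonalisable, and the resolvent norm is infinite at an eigenvalue. There are four main results.
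\begin{enumerate}
\item If $\|[A,A^*]\|_2$ is of order $n$, then $\kappa(A)\ge\ee^{cn}$, and the $2$-norm of the resolvent is at least $\ee^{cn}$ at all points of depth $\varepsilon n$ or more in $W(A)$ (Theorem~\ref{thm:two}). For a translation-invariant system the hypothesis is simply nonnormality (Corollary~\ref{cor:dich}).
\item If every $a_x$ is a graph Laplacian, the $1$-norm of the resolvent is at least $\ee^{cn}$ at all points of depth $\varepsilon n$ or more in the Gershgorin disc (Theorem~\ref{thm:one}).
\item For the TASEP on a half-filled segment, the limiting region in the $2$-norm is given by an explicit integral (Theorem~\ref{thm:tasep}).
\item For well-mixed mass-action networks with a bounded state space and a non-absorbing facet, the limiting region in every $p$-norm is the range of the symbol (Theorem~\ref{thm:cme}).
\end{enumerate}

\subsection{Earlier work}

For semiclassical operators, a nonzero Poisson bracket produces pseudomodes. This principle goes back to H\"ormander and was developed in \cite{Davies,Zworski,DSZ}. Matrix versions are due to Trefethen and Chapman \cite{TC} and to Borthwick and Uribe \cite{BU}. These results concern a fixed number of degrees of freedom. Theorem~\ref{thm:two} is a counterpart in which that number tends to infinity, with no symbol and no small parameter in the interaction.

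J\'onsson and Trefethen \cite{JT} studied $1$-norm pseudospectra of particular Markov chains. MacNamara, McLean and Burrage \cite{MMB} computed pseudospectra of three tridiagonal chemical models and used the numerical range to guide the choice of integration contours. Large condition numbers have been studied for the non-Hermitian skin effect \cite{Nakai} and for particular open quantum systems \cite{Naves}. The outline of the \emph{spectrum} of the TASEP is the subject of \cite{Prolhac,NPH}.

One weak form of our conclusion is elementary. A unit product vector has $\|(A-\psi^*A\psi)\psi\|_2=O(\sqrt n)$, so it is an approximate eigenvector of $A/n$. That is true of normal matrices as well and says nothing about conditioning. Our task is to replace $\sqrt n$ by $\ee^{-cn}$.

\section{From transients to pseudospectra}

If $B$ is normal, then $\log\|\ee^{tB}\psi\|_2$ is a convex function of $t$. We look for the opposite behaviour: a solution of $u'=Bu$ that decays rapidly both forwards and backwards in time. Its integral is nearly annihilated by $B$.

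\subsection{Integrating a transient}

The only danger is cancellation in the integral, and a saddle point rules this out.

\begin{lemma}\label{lem:transient}
Given $b,M,\rho>0$, there are $c,\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $B$ be a matrix, and let $\chi$ be a linear functional with $|\chi(v)|\le\|v\|$ in some norm. Suppose that a $C^1$ function $u$ satisfies, for $-\rho\le t\le\rho$,
\begin{enumerate}
\item[(i)] $\chi(u(t))=\ee^{ng(t)}$, where $g$ is analytic and bounded by $M$ on the disc $|t|\le\rho$, with $g(0)=0$, $|g'(0)|\le\delta$ and $\re g''(0)\le-2b$;
\item[(ii)] $\|u(t)\|\le\ee^{n(\delta-bt^2)}$;
\item[(iii)] $\|u'(t)-Bu(t)\|\le\ee^{-bn}$.
\end{enumerate}
Then $\|B^{-1}\|\ge\ee^{cn}$.
\end{lemma}

\begin{proof}
All constants depend only on $b,M,\rho$. By Cauchy's estimates we can fix $0<T\le\min(1,\rho/4)$ so that $|g''(t)-g''(0)|\le b$ for $|t|\le2T$. Put $v=\int_{-T}^Tu(t)\D t$. Then
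\[
Bv=u(T)-u(-T)-\int_{-T}^T(u'-Bu)\D t,\qquad\text{so}\qquad\|Bv\|\le4\ee^{n(\delta-bT^2)}.
\]
Take $\delta\le bT/2$. On the circle $|t|=2\delta/b$ we have $|g'(t)-g''(0)t|\le3\delta<|g''(0)t|$. By Rouch\'e's theorem, $g'$ has a zero $t_0$ inside this circle, and $g(t_0)=O(\delta)$.

In $\chi(v)=\int_{-T}^T\ee^{ng(t)}\D t$, move the path to the polygon through $-T$, $t_0-T$, $t_0+T$, $T$. On the long side, $\re g(t_0+s)\le\re g(t_0)-bs^2/2$. On the short sides, therefore, $\re g\le\re g(t_0)-bT^2/2+O(\delta)$, and their contribution is negligible for small $\delta$. Substituting $s=y/\sqrt n$ on the long side gives
\[
\chi(v)=\ee^{ng(t_0)}\left(\frac{2\pi}{-ng''(t_0)}\right)^{1/2}(1+o(1)),
\]
uniformly, because $g'''$ is bounded. Hence $\|v\|/\|Bv\|\ge\ee^{n(bT^2-O(\delta)-o(1))}$. Choose $\delta$ small and $c=bT^2/2$.
\end{proof}

\subsection{Analyticity for product vectors}

To verify (i) we need a zero-free disc whose radius does not depend on $n$. This comes from a standard cluster expansion \cite{KP}, applied to products of exponentials as in \cite{WA}. We include Dobrushin's inductive proof \cite{Dob}, because we shall also use its estimate of ratios.

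Partition $\Lambda$ into \emph{blocks} $Q$ of at most $k$ sites. Let $\psi=\bigotimes\psi_Q$ be a product vector and $\chi=\bigotimes\chi_Q$ a product functional, with $\chi_Q(\psi_Q)=1$ and $\|\chi_Q\|_2\|\psi_Q\|_2\le K$. For local matrices $X,Y$ and $E\subseteq\Lambda$, set
\[
Z_E(s,t)=\chi\big(\ee^{sY_E}\ee^{tX_E}\psi\big),\qquad X_E=\sum_{x\in E}X_x,\quad Y_E=\sum_{x\in E}Y_x .
\]

\begin{lemma}\label{lem:cluster}
For $0<\eta\le\frac12$ there is $\rho=\rho(k,K,\eta)>0$ such that, for $|s|,|t|\le\rho$, no $Z_E$ vanishes and
\[
|Z_E/Z_{E\setminus\{x\}}-1|\le\eta,\qquad x\in E\subseteq\Lambda .
\]
In particular, $n^{-1}\log Z_\Lambda$ is analytic there and bounded by $1$.
\end{lemma}

\begin{proof}
Call $x$ and $y$ neighbours if some block meets both of their balls. Each site has at most $\Delta=\Delta(k)$ neighbours, itself included. Expand the exponentials into words, and let $w(F)$ be the contribution of the words whose set of indices is exactly $F$. Then $Z_E=\sum_{F\subseteq E}w(F)$ and
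\[
|w(F)|\le\tau^{|F|},\qquad\tau=K^{(2r+1)^d}(\ee^{2J\rho}-1).
\]
If no site of $F$ neighbours a site of $F'$, then $Z_{F\cup F'}=Z_FZ_{F'}$, and similarly for their subsets. M\"obius inversion gives $w(F\cup F')=w(F)w(F')$. Sorting the sets that contain $x$ by the connected component of $x$, we obtain
\[
Z_E-Z_{E\setminus\{x\}}=\sum_{\substack{x\in F\subseteq E\\ F\text{ connected}}}w(F)\,Z_{E\setminus\overline F},
\]
where $\overline F$ is the set of neighbours of $F$. By induction on $|E|$, we have $|Z_{E\setminus\overline F}|\le2^{\Delta|F|}|Z_{E\setminus\{x\}}|$. At most $\Delta^{2j}$ connected sets of size $j$ contain $x$. So the ratio differs from $1$ by at most $\sum_{j\ge1}(\Delta^22^\Delta\tau)^j$, which is at most $\eta$ for small $\rho$.
\end{proof}

\section{Pseudospectra of lattice systems}

\subsection{The $2$-norm and the numerical range}

\begin{theorem}\label{thm:two}
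For $\gamma,\varepsilon>0$ there are $c>0$ and $n_0$ such that every local matrix with $n\ge n_0$ and $\|[A,A^*]\|_2\ge\gamma n$ satisfies $\kappa(A)\ge\ee^{cn}$. Moreover,
\[
\|(\lambda-A)^{-1}\|_2\ge\ee^{cn}
\]
whenever the disc of radius $\varepsilon n$ about $\lambda$ lies in $W(A)$.
\end{theorem}

Put $H=(A+A^*)/2$ and $C=AA^*-A^*A$. For a unit vector $\psi$, write $\av{X}_\psi=\psi^*X\psi$ and $\Var_\psi H=\av{H^2}_\psi-\av{H}_\psi^2$. Since $A^{*2}+2A^*A+A^2=4H^2-C$,
\begin{equation}\label{eq:Phi}
\Phi(\psi):=\frac{\mathrm d^2}{\mathrm dt^2}\log\|\ee^{tA}\psi\|_2^2\,\Big|_{t=0}=4\Var_\psi H-\av{C}_\psi .
\end{equation}
Thus a transient appears when the commutator outweighs the variance.

\begin{lemma}\label{lem:concave}
Given $k$ and $b>0$, there are $c,\delta>0$ such that the following holds for large $n$. If a unit product vector $\psi$, over blocks of at most $k$ sites, has $\Phi(\psi)\le-bn$, then $\kappa(A)\ge\ee^{cn}$ and
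\[
\|(\lambda-A)^{-1}\|_2\ge\ee^{cn}\qquad\text{for }|\lambda-\av A_\psi|\le\delta n .
\]
The same is true of the restriction of $A$ to any invariant subspace containing $\psi$.
\end{lemma}

\begin{proof}
Let $B=A-\lambda$ and $u(t)=\ee^{tB}\psi$. By Lemma~\ref{lem:cluster}, the function $F(s,t)=n^{-1}\log\av{\ee^{sB^*}\ee^{tB}}_\psi$ is analytic and uniformly bounded on a fixed bidisc. Set $g(t)=F(0,t)$ and $f(t)=F(t,t)$. For real $t$,
\[
\psi^*u(t)=\ee^{ng(t)},\qquad\|u(t)\|_2^2=\ee^{nf(t)} .
\]
Here $|g'(0)|\le\delta$, $f'(0)=2\re g'(0)$ and $f''(0)\le-b$. Hence $f(t)\le2\delta|t|-bt^2/4$ on an interval $|t|\le\rho\le1$ that depends only on $k$ and $b$. Also $2\re g\le f$, with agreement to first order at $0$, so $\re g''(0)\le-b/2$. Lemma~\ref{lem:transient}, with $b/8$ in place of $b$, gives the resolvent bound.

Now take $\lambda=\av A_\psi$, so that $\|u(\pm\rho)\|_2\le\ee^{-b\rho^2n/8}$. If $V$ diagonalises $A$, the Cauchy--Schwarz inequality gives $\|V^{-1}\psi\|_2^2\le\|V^{-1}u(\rho)\|_2\|V^{-1}u(-\rho)\|_2$. Therefore
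\[
1\le\kappa(A)^2\,\|u(\rho)\|_2\,\|u(-\rho)\|_2 .
\]
Finally, $u(t)$ stays in every invariant subspace that contains $\psi$.
\end{proof}

\subsection{Removing the variance}

It remains to construct $\psi$. We cut the lattice into large boxes and apply a Gaussian filter to $H$ in each box. This removes nearly all of the variance in \eqref{eq:Phi}, but barely changes the averages of $A$ and $C$. In quantum optics the device is known as squeezing by measurement \cite{KBM}. A \emph{density matrix} is a positive semidefinite matrix of trace one.

\begin{lemma}\label{lem:filter}
For $\eta>0$ there is $k$ such that, for large $n$, the lattice has a partition into blocks of at most $k$ sites with the following property. To each density matrix $\varrho$ we can attach a random unit product vector $\psi$, with independent factors, so that $\E\av A_\psi$ is an affine function of $\varrho$ and
\[
|\E\av A_\psi-\tr\varrho A|\le\eta n,\qquad\E\Phi(\psi)\le-\tr\varrho C+\eta n .
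\]
\end{lemma}

\begin{proof}
Implied constants in this proof do not depend on the large integer $\ell$. Cut each coordinate circle into intervals of length between $\ell$ and $2\ell$. This divides $\Lambda$ into at most $n/\ell^d$ boxes. The \emph{core} of a box consists of its sites at distance more than $4r$ from its complement. The other $O(n/\ell)$ sites form the \emph{corridor}. The blocks are the cores and the individual corridor sites, and each corridor site is given the first basis vector $e_0$.

The matrices $A,H,C$ are sums of the terms $a_x$, $h_x=(a_x+a_x^*)/2$ and $[a_x,a_y^*]$, the last over pairs with overlapping balls. No term meets two cores. The \emph{corridor average} of a term is obtained by taking the $(e_0,e_0)$ entry in each corridor factor. For $X\in\{A,H,C\}$ and a core $Q$, let $X_Q$ be the sum of the corridor averages of those terms of $X$ that meet $Q$. Let $\varrho_Q$ be the partial trace of $\varrho$ onto $Q$. Whatever unit vectors $\psi_Q$ we put on the cores,
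\begin{equation}\label{eq:means}
\av X_\psi=c_X+\sum_Q\av{X_Q}_{\psi_Q},\qquad
\tr\varrho X=c_X+\sum_Q\tr\varrho_QX_Q+O(n/\ell),
\end{equation}
where the constant $c_X$ comes from the terms that meet no core.

Next, $H=c_H+\sum_QH_Q+\sum_xR_x$, where $R_x$ is $h_x$ minus its corridor average. Only $O(n/\ell)$ of the $R_x$ are nonzero. Each has corridor average zero, so $R_x\psi\perp R_y\psi$ when the balls of $x$ and $y$ are disjoint. Thus $\|\sum_xR_x\psi\|_2^2=O(n/\ell)$, and
\begin{equation}\label{eq:var}
\Var_\psi H\le2\sum_Q\Var_{\psi_Q}H_Q+O(n/\ell).
\end{equation}

Let $w=\ell^{1/4}$ and $G(y)=(2\pi w^2)^{-1/4}\ee^{-y^2/(4w^2)}$. Independently for each core, draw $\varphi$ from an orthonormal eigenbasis of $\varrho_Q$, using the eigenvalues as probabilities. Then draw $y\in\mathbb R$ with density $\|G(H_Q-y)\varphi\|_2^2$, and let $\psi_Q$ be $G(H_Q-y)\varphi$, normalised. The spectral theorem gives
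\[
\E\Var_{\psi_Q}H_Q\le\E\av{(H_Q-y)^2}_{\psi_Q}=w^2 .
\]
If $\tau$ is a centred Gaussian variable of variance $1/(4w^2)$, then
\[
\E\,\psi_Q\psi_Q^*=\int G(H_Q-y)\varrho_QG(H_Q-y)\D y=\E\,\ee^{-\ii\tau H_Q}\varrho_Q\ee^{\ii\tau H_Q}.
\]
Indeed, in an eigenbasis of $H_Q$, both expressions multiply the entry of $\varrho_Q$ belonging to eigenvalues $\mu,\mu'$ by $\ee^{-(\mu-\mu')^2/(8w^2)}$. This formula is linear in $\varrho$, so $\E\av A_\psi$ is affine. It also gives
\[
|\E\av{X_Q}_{\psi_Q}-\tr\varrho_QX_Q|\le\E|\tau|\;\|[H_Q,X_Q]\|_2=O(|Q|/w),
\]
because only overlapping terms fail to commute. By \eqref{eq:means} and \eqref{eq:var}, both errors in the lemma are $O(n/\ell+n/w+nw^2/\ell^d)=O(n\ell^{-1/4})$. Fix $\ell$ large.
\end{proof}

\begin{lemma}\label{lem:exist}
For $\gamma,\varepsilon>0$ there are $k$ and $b>0$ such that the following holds for large $n$. If $C$ has an eigenvalue at least $\gamma n$, then some unit product vector $\psi$, over blocks of at most $k$ sites, has $\Phi(\psi)\le-bn$. If the disc of radius $\varepsilon n$ about $\lambda$ lies in $W(A)$, we can also arrange that $\av A_\psi=\lambda+O(\sqrt n)$.
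\end{lemma}

\begin{proof}
In Lemma~\ref{lem:filter}, both $\av A_\psi$ and $\Phi(\psi)$ are sums of $O(n)$ bounded random variables. For $\Phi$ this is because the covariance of $h_x$ and $h_y$ vanishes unless a block meets both balls. Each summand depends on boundedly many factors of $\psi$, and each factor affects boundedly many summands. So both sums have variance $O(n)$. By Chebyshev's inequality, some realisation has both within $O(\sqrt n)$ of their means. Let $\varrho_*$ project onto a top eigenvector of $C$. The first assertion follows with $\varrho=\varrho_*$ and $\eta=\gamma/2$.

For the second, let $H_\theta=(\ee^{-\ii\theta}A+\ee^{\ii\theta}A^*)/2$. Its top eigenvalue is the support function of $W(A)$ in the direction $\theta$. Since $[A,H_\theta]=\ee^{\ii\theta}C/2$, each eigenvector of $H_\theta$ has $\av C=0$. Two compact convex sets with the same support function coincide, so
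\[
\{\tr\varrho A:\ \tr\varrho C=0\}=W(A).
\]
Necessarily $\varepsilon\le J$. Put $\alpha=\varepsilon/(4J)$, and let $\mathcal D$ be the compact convex set of density matrices with $\tr\varrho C\ge\alpha\gamma n$. It contains $\alpha\varrho_*+(1-\alpha)\varrho$ whenever $\tr\varrho C=0$. The averages of $A$ in these mixtures cover a disc of radius $(1-\alpha)\varepsilon n\ge3\varepsilon n/4$, whose centre is within $2\alpha Jn=\varepsilon n/2$ of $\lambda$. In particular they cover the disc of radius $\varepsilon n/4$ about $\lambda$.

Take $\eta=\min(\varepsilon/4,\alpha\gamma/2)$. The image of $\mathcal D$ under the affine map $\varrho\mapsto\E\av A_\psi$ is compact and convex, and its support function is at least $\re(\ee^{-\ii\theta}\lambda)$ for every $\theta$. It therefore contains $\lambda$. For the corresponding $\varrho$ we have $\E\Phi(\psi)\le-\alpha\gamma n/2$, and we choose a realisation as before.
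\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Replacing $(A,\lambda)$ by $(A^*,\bar\lambda)$ reverses the sign of $C$ and changes neither conclusion. So we may assume that $C$ has an eigenvalue at least $\gamma n$. Apply Lemmas~\ref{lem:exist} and~\ref{lem:concave}.
\end{proof}

\subsection{A dichotomy for translation-invariant systems}

\begin{corollary}\label{cor:dich}
Let the $a_x$ be the translates of one fixed term. Then $W(A)/n$ converges, in the Hausdorff metric, to a compact convex set $W_\infty$, and $\|(z-A/n)^{-1}\|_2$ stays bounded for $z\notin W_\infty$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $A$ is normal for all large $L$.
\item[(b)] For some $c>0$, $\kappa(A)\ge\ee^{cn}$ for all large $L$. The interior of $W_\infty$ is nonempty, and at each of its points $\|(z-A/n)^{-1}\|_2$ grows at least exponentially in $n$.
\end{enumerate}
\end{corollary}

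\begin{proof}
Let $A^{(\ell)}$ be the sum of the terms inside a cube of side $\ell$. Up to an error of norm $O(n/\ell)+o(n)$, the matrix $A$ is a Kronecker sum of copies of $A^{(\ell)}$. Numerical ranges add under Kronecker sums, because their support functions do. So $W(A)/n$ is within $O(1/\ell)+o(1)$ of $W(A^{(\ell)})/\ell^d$, and it is a Cauchy sequence. Boundedness outside the limit follows from \eqref{eq:classical}.

Choose a Hermitian basis of the $m\times m$ matrices that contains $I$ and is orthonormal for the normalised trace. Expand $C$ in tensor products of basis elements. For large $L$ the coefficients are real, translation invariant and independent of $L$. They vanish for the identity, and for products whose support has diameter greater than $4r$. If all of them vanish, we have (a).

Otherwise some product $\Pi$ has coefficient $\mu\ne0$. Choose translates $\Pi_1,\dots,\Pi_j$ whose supports are more than $4r$ apart, with $j$ proportional to $n$. With $s=\operatorname{sign}(\mu)/\|\Pi\|_2$, the density matrix $\varrho=m^{-n}\prod_i(I+s\Pi_i)$ has $\tr\varrho C=s\mu j$. So Theorem~\ref{thm:two} applies. By \eqref{eq:classical}, the disc of radius $\delta n$ supplied by Lemmas~\ref{lem:exist} and~\ref{lem:concave} lies within $\ee^{-cn}$ of $W(A)$. Hence $W_\infty$ contains a disc of radius $\delta$.
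\end{proof}

A change of boundary conditions alters $A$ and $C$ by $O(L^{d-1})$ in norm, so it affects neither $W_\infty$ nor conclusion (b). The exponential order of $\kappa(A)$ cannot be improved in general, since independent sites with a diagonalisable term $a$ have $\kappa(A)\le\kappa(a)^n$.

\subsection{The $1$-norm and the Gershgorin disc}

Probability is naturally measured in the $1$-norm. Here no hypothesis on commutators is needed, and the next result applies even to symmetric generators.

\begin{theorem}\label{thm:one}
For $\varepsilon>0$ there are $c>0$ and $n_0$ such that the following holds. Let $A$ be local, with $n\ge n_0$ and every $a_x$ a graph Laplacian, and let $q=\max_\sigma|A_{\sigma\sigma}|$. Then
\[
\|(\lambda-A)^{-1}\|_1\ge\ee^{cn}\qquad\text{whenever}\quad|\lambda+q|\le q-\varepsilon n .
\]
\end{theorem}

\begin{proof}
We work with $G=A^\top=\sum_xG_x$ in the $\infty$-norm. Let $\sigma_*$ be a configuration with exit rate $q$, and let $q_x$ be the contribution of $a_x$ to this rate. Then $\varepsilon n\le q=\sum_xq_x\le Jn$. Put $\alpha=\varepsilon/(2J)\le\frac12$ and $w_0=1+\lambda/q$, so that $|w_0|\le1-2\alpha$.

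As blocks we now take the whole boxes $Q$, with sides between $\ell$ and $2\ell$. Define $f=\prod_Qf_Q$, where
\[
f_Q(\sigma)=\begin{cases}1,&\text{if $\sigma=\sigma_*$ on $Q$},\\ w,&\text{if they differ in $Q$ on a nonempty set of diameter at most $2r$},\\ w',&\text{otherwise}.\end{cases}
\]
We take $|w|\le1-\alpha$ and $w'=w^2-\alpha^2$, so that $|w'|\le1-\alpha$ as well. Let $u(t)=\ee^{t(G-\lambda)}f$ and let $\chi$ be evaluation at $\sigma_*$. For each fixed $\ell$, Lemma~\ref{lem:cluster} gives $\chi(u(t))=\ee^{ng(t)}$, with $g$ analytic and bounded on a fixed disc. In the next two steps, implied constants do not depend on $\ell$.

\emph{The first derivative.} Call $x$ \emph{inner} if its ball lies in one box. For inner $x$ we have $G_xf(\sigma_*)=q_x(w-1)$. Hence $Gf(\sigma_*)-\lambda$ is a polynomial in $w$, equal to $q(w-w_0)+O(n/\ell)$. For large $\ell$, Rouch\'e's theorem gives a root with $|w-w_0|<\alpha$. With this choice of $w$ we have $g'(0)=0$.

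\emph{The second derivative.} We have
\[
ng''(0)=\sum_{x,y}\big[G_xG_yf(\sigma_*)-G_xf(\sigma_*)\,G_yf(\sigma_*)\big].
\]
Each summand is $O(1)$, and vanishes unless some box meets both balls. If $x,y$ are inner sites of the same box and more than $4r$ apart, the summand is
\[
q_xq_y\big[(w'-2w+1)-(w-1)^2\big]=-\alpha^2q_xq_y .
\]
There are $O(n\ell^{d-1})$ other pairs whose balls meet a common box. By the Cauchy--Schwarz inequality,
\[
n\re g''(0)=-\alpha^2\sum_Q\Big(\sum_{x\in Q}q_x\Big)^2+O(n\ell^{d-1})\le-\alpha^2\varepsilon^2n\ell^d+O(n\ell^{d-1}).
\]
Fix $\ell$ so large that $\re g''(0)\le-1$.

\emph{The norm.} We claim that, for $t$ in a fixed disc and every $\sigma$,
\begin{equation}\label{eq:ratio}
\big|(\ee^{tG}f)(\sigma)\big/(\ee^{tG}f)(\sigma_*)\big|\le1 .
\end{equation}
Regard $w,w'$ for the moment as independent variables of modulus at most $1-\alpha$. By Lemma~\ref{lem:cluster} the denominator does not vanish. By the maximum principle it suffices to treat $|w|=|w'|=1-\alpha$.

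In that case Lemma~\ref{lem:cluster} applies, uniformly in $\sigma$, to $Z^\sigma_E=(\ee^{tG_E}f)(\sigma)/f(\sigma)$. Suppose that $\sigma$ and $\sigma_*$ differ in $j$ boxes, and let $E$ consist of the sites whose balls avoid these boxes. Then $Z_E^\sigma=Z_E^{\sigma_*}$ and $|\Lambda\setminus E|\le\Delta j$, where $\Delta=(2\ell+2r)^d$. Restoring the missing sites one at a time bounds the ratio in \eqref{eq:ratio} by
\[
(1-\alpha)^j\left(\frac{1+\eta}{1-\eta}\right)^{\Delta j},
\]
which is at most $1$ for small $\eta$. This proves the claim.

Consequently $\|u(t)\|_\infty=\ee^{n\re g(t)}\le\ee^{-nt^2/4}$ on a fixed real interval, and Lemma~\ref{lem:transient} completes the proof.
\end{proof}

\section{The totally asymmetric exclusion process}

Place $N$ particles on a segment of $n=2N$ sites with closed ends. Each particle jumps one step to the right at rate $1$ if that site is empty. Let $A_N$ be the generator, of dimension $\binom{2N}N$. Apart from one diagonal boundary term, it is a finite section of the infinite matrix for the step initial condition, which was considered in \cite{IM} for six particles. It is triangular, and its eigenvalues are integers between $-N$ and $0$.

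\subsection{The exact limit shape}

For $0<|\theta|<\pi$, define
\begin{equation}\label{eq:h}
h(\theta)=\sin^2\theta\int_0^\infty\frac{\mathrm dx}{\cosh(\pi x)\,\big[\cosh\big(2(\pi-|\theta|)x\big)+\cos\theta\big]}.
\end{equation}
This extends continuously, with $h(0)=0$ and $h(\pm\pi)=\log2$. Also $h(\pm\pi/2)=1/\pi$. Let
\[
\mathcal T=\{z:\ \re(\ee^{-\ii\theta}z)\le h(\theta)\text{ for all }\theta\}.
\]

\begin{theorem}\label{thm:tasep}
The sets $W(A_N)/n$ converge to $\mathcal T$, whose support function is $h$. If $z$ is interior to $\mathcal T$, then $\|(z-A_N/n)^{-1}\|_2\ge\ee^{cn}$ for some $c=c(z)>0$ and all large $n$. If $z\notin\mathcal T$, this norm tends to $1/\dist(z,\mathcal T)$.
\end{theorem}

Thus the scaled spectrum lies in $[-\frac12,0]$, whereas the limiting pseudospectrum reaches $-\log2$ on the real axis and attains imaginary parts $\pm1/\pi$.

We use one result on spin chains. Let $X_j,Y_j,Z_j$ be the Pauli matrices at site $j$ of a ring of even length $n$, and let $0<\zeta<\pi$. On the subspace with $n/2$ spins up, the lowest eigenvalue of the XXZ Hamiltonian
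\begin{equation}\label{eq:xxz}
\frac14\sum_j\big[X_jX_{j+1}+Y_jY_{j+1}+\cos\zeta\,(Z_jZ_{j+1}-1)\big]
\end{equation}
is $-nh(\pi-\zeta)+o(n)$. The formula is due to Yang and Yang \cite{YY}. The condensation of Bethe roots on which it rests was proved, for all these $\zeta$, by Kozlowski \cite{Koz}. The description of exclusion processes by spin operators is standard \cite{GS}.

\begin{proof}
Write the generator as $U-D$, where $U$ makes the jumps and the diagonal matrix $D$ counts the particles able to jump. Then
\[
U+U^*=\tfrac12\sum_j(X_jX_{j+1}+Y_jY_{j+1}),\qquad D=\tfrac14\sum_j(1-Z_jZ_{j+1})+O(1).
\]
Let $\sigma_j\in\{0,1\}$ be the occupation of site $j$. Conjugation by the diagonal unitary matrix $\exp(\ii\phi\sum_jj\sigma_j)$ multiplies $U$ by $\ee^{\ii\phi}$ and fixes $D$. So the Hermitian part of $\ee^{-\ii\theta}A_N$ is unitarily similar to $-\frac12(U+U^*)-D\cos\theta$. Up to boundary terms of norm $O(1)$, this is the negative of \eqref{eq:xxz} with $\zeta=\pi-|\theta|$. The support functions of $W(A_N)/n$ therefore converge to $h$. They are uniformly Lipschitz, so the convergence is uniform.

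To apply our lemmas we must keep the number of particles fixed. Let $A'$ be the generator on the left half of the segment, with any number of particles allowed. Reflection combined with the exchange of particles and holes carries $A'$ to the generator on the right half. If $\psi$ has a definite number of particles and $\tilde\psi$ is its mirror image, then $\psi\otimes\tilde\psi$ has exactly $N$ particles. Top eigenvectors of the Hermitian parts of $\ee^{-\ii\theta}A'$ can be chosen with a definite number of particles. Hence $W(A_N)$ and $2W(A')$ are within $O(1)$ of each other, and $W(A')/N\to\mathcal T$.

On the left half,
\[
[A',A'^*]=[U,U^*]+[D,U]+[U^*,D],\qquad[U,U^*]=\sigma_N-\sigma_1 .
\]
Test this on a product of copies of $(e_{1100}+e_{1010})/\sqrt2$, leaving any spare sites empty. The jump $1100\to1010$ increases $D$ by one, so the average is $N/4+O(1)$. Thus Lemma~\ref{lem:exist} applies to $A'$ with $\lambda=Nz$, for $z$ interior to $\mathcal T$.

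In the proof of that lemma we may restrict to density matrices that commute with the particle number, since $C$ and $H_\theta$ do. Take the corridor to be empty. Then $\varrho_Q$ and $H_Q$ commute with the number of particles in $Q$, and we choose the eigenbases of the $\varrho_Q$ accordingly. The resulting $\psi$ has a definite number of particles.

For $\psi\otimes\tilde\psi$, the single term joining the halves changes $\av A$ and $\Phi$ by $O(1)$. Hence $\av A=nz+O(\sqrt n)$ and $\Phi\le-bn+O(1)$. Lemma~\ref{lem:concave}, on the subspace with $N$ particles, gives the exponential bound.

Finally, the smallest singular value of $z-A_N/n$ is a $1$-Lipschitz function of $z$. It tends to zero on the interior of $\mathcal T$, which is dense in $\mathcal T$, so its upper limit is at most $\dist(z,\mathcal T)$. The matching lower bound comes from \eqref{eq:classical}.
\end{proof}

\subsection{Faster growth near the spectrum}

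The lower bound $\ee^{cn}$ is only a power of the dimension of $A_N$. Nearer the spectrum, though still at a distance of order $N$, the resolvent can exceed every such power. Let $\Gamma_s$ be the ellipse with foci $0$ and $-N$ whose semi-axes sum to $sN$.

\begin{theorem}
For fixed $\frac12<s<\frac12\sqrt\ee$,
\[
\max_{\lambda\in\Gamma_s}\|(\lambda-A_N)^{-1}\|_2\ge\left(\frac{\sqrt\ee}{2s}\right)^{N^2}\ee^{-o(N^2)} .
\]
\end{theorem}

\begin{proof}
Moving all particles from the left half to the right half takes exactly $N^2$ jumps. The possible orders of these jumps are the standard Young tableaux of square shape. By the hook length formula \cite{FRT}, their number is
\[
\frac{(N^2)!}{\prod_{i,j=1}^N(i+j-1)}=\left(\frac{\sqrt\ee\,N}4\right)^{N^2}\ee^{o(N^2)},
\]
where we used $\int_0^1\!\int_0^1\log(x+y)\D x\D y=2\log2-\frac32$. This number is an entry of $\Pi(A_N)$ for every monic polynomial $\Pi$ of degree $N^2$. The monic Chebyshev polynomial for $[-N,0]$ satisfies $|\Pi|\le2(sN/2)^{N^2}$ on $\Gamma_s$. Now use $\Pi(A_N)=\frac1{2\pi\ii}\oint_{\Gamma_s}\Pi(\lambda)(\lambda-A_N)^{-1}\D\lambda$.
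\end{proof}

\section{Chemical master equations}

In a well-mixed reactor any molecule can meet any other, so \eqref{eq:local} does not apply. Lemma~\ref{lem:transient} still does.

Consider $s$ species and finitely many reactions. Reaction $j$ consumes $y_j\in\mathbb Z_+^s$, has net change $\nu_j\ne0$ with $y_j+\nu_j\ge0$, and has rate constant $k_j>0$. At volume $N$, the concentration $x$ jumps to $x+\nu_j/N$ at the mass-action rate $N\alpha_j^N(x)$, where
\[
\alpha^N_j(x)=k_j\prod_{i=1}^s\prod_{0\le l<y_{ji}}(x_i-l/N)\ \longrightarrow\ \alpha_j(x)=k_jx^{y_j}.
\]
Let $\mathcal L$ be the lattice generated by the $\nu_j$, and let initial states $x^N\in N^{-1}\mathbb Z_+^s$ converge to $x^\infty$. The generator $A_N$ acts on the state space $\mathcal X_N$, and $K$ is its continuum counterpart:
\[
\mathcal X_N=(x^N+N^{-1}\mathcal L)\cap\mathbb R_+^s,\qquad K=(x^\infty+\operatorname{span}\mathcal L)\cap\mathbb R^s_+ .
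\]
We assume that \emph{the polytope $K$ is bounded and contains a point with all coordinates positive}. Such points form its relative interior $K^\circ$. Then $|\mathcal X_N|=O(N^s)$, and every point of $K^\circ$ is a limit of states. A facet of $K$ is \emph{absorbing} if every reaction with positive rate somewhere on it is parallel to it. Define the \emph{symbol} and its range by
\[
P(x,\zeta)=\sum_j\alpha_j(x)(\ee^{\nu_j\cdot\zeta}-1),\qquad\Sigma=\{P(x,\ii\xi):x\in K,\ \xi\in\mathbb R^s\}.
\]

\begin{theorem}\label{thm:cme}
Under these assumptions, let $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] If $z\notin\Sigma$, then $\|(z-A_N/N)^{-1}\|_p$ stays bounded as $N\to\infty$.
\item[(b)] Suppose that some facet of $K$ is not absorbing. Then $\Sigma$ is the closure of an open set, at each point of which $\|(z-A_N/N)^{-1}\|_p\ge\ee^{cN}$ for some $c=c(z)>0$ and all large $N$.
\end{enumerate}
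\end{theorem}

Some hypothesis is needed in (b). The reactions $S_1+S_2\to2S_1$ and $S_1+S_2\to2S_2$, with equal rate constants, have a real symbol.

\subsection{Outside the range of the symbol}

We prove (a) by the method of limit operators \cite{RRS}. The point to establish is that the boundary of $K$ contributes nothing beyond $\Sigma$.

Fix $z\notin\Sigma$. The periodic function $\xi\mapsto P(x,\ii\xi)-z$ has no zeros, so it has a winding number $\mu_i$ in each variable $\xi_i$. The vector $\mu$ does not depend on $x\in K$. It lies in $\operatorname{span}\mathcal L$, because the function is constant along integer directions orthogonal to $\mathcal L$.

If $x_i=0$, then every reaction with $\alpha_j(x)>0$ has $\nu_{ji}\ge0$. The function is then a polynomial in $\ee^{\ii\xi_i}$, and $\mu_i\ge0$ counts its zeros in the unit disc. If $\mu$ were nonzero, a ray from $K^\circ$ in the direction $\mu$ would leave $K$ at a point where $x_i=0$ and $\mu_i<0$ for some $i$. So $\mu=0$, and these polynomials have no zeros in the closed unit disc. It follows that the absolutely convergent Fourier series
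\[
\frac1{P(x,\ii\xi)-z}=\sum_{y\in\mathcal L}\gamma_x(y)\ee^{\ii y\cdot\xi}
\]
has $\gamma_x(y)=0$ whenever $x_i=0$ and $y_i<0$ for some $i$.

Suppose that $\|(z-A_N^\top/N)^{-1}\|_\infty\to\infty$ along a subsequence. Then there are $f_N$ and $x_N\in\mathcal X_N$ with $f_N(x_N)=\|f_N\|_\infty=1$ and $\|(z-A_N^\top/N)f_N\|_\infty\to0$. Extend $f_N$ by zero. Passing to a further subsequence, we may assume that
\[
x_N\to x\in K,\qquad Nx_N\to\omega\in(\mathbb Z_+\cup\{\infty\})^s,\qquad f_N(x_N+y/N)\to F(y)\quad(y\in\mathcal L).
\]
On the set $Y=\{y\in\mathcal L:\omega+y\ge0\}$, the bounded function $F$ satisfies
\begin{equation}\label{eq:limit}
\sum_j\alpha_j(x)\big[F(y+\nu_j)-F(y)\big]-zF(y)=0 .
\end{equation}
A finite $\omega_i$ forces $x_i=0$, so $Y$ contains the support of $\gamma_x$. Multiplying \eqref{eq:limit} by $\gamma_x(y)$ and summing gives $F(0)=0$. This contradicts $F(0)=1$.

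With $A_N$ in place of $A_N^\top$, we obtain \eqref{eq:limit} with $-\nu_j$ in place of $\nu_j$. This equation holds outside $Y$ as well, since all its terms vanish there. Summing against $\gamma_x(-y)$ gives the same contradiction. So (a) holds for $p=1$ and $p=\infty$, and the Riesz--Thorin theorem gives the other cases.

\subsection{Inside the range of the symbol}

At a point $(x,\ii\xi)$, put $v=\partial_\zeta P$ and $\beta=\re(\bar v\cdot\partial_xP)$. Up to sign, $\beta$ is the Poisson bracket of $\re P$ and $\im P$. Let $\alpha_\nu$ be the sum of the $\alpha_j$ with $\nu_j=\nu$. The mean of $\beta$ over $\xi$ is
\[
\sum_\nu\alpha_\nu\,\nu\cdot\nabla\alpha_\nu=\frac12\operatorname{div}\sum_\nu\alpha_\nu^2\,\nu .
\]
Apply the divergence theorem on $K$. No reaction with positive rate points out of $K$, and on a non-absorbing facet some reaction points strictly inwards. The integral is therefore negative. Being real analytic, $\beta$ is nonzero on a dense subset of $K^\circ\times\mathbb R^s$.

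Fix $(x_0,\xi)$ in this subset. We show that the resolvent is exponentially large in a neighbourhood of $z_0=P(x_0,\ii\xi)$. That will prove (b), since such neighbourhoods lie in $\Sigma$ by (a), and their union is dense in $\Sigma$. This step is a version of the wave packet constructions in \cite{DSZ,TC}, which we prove directly in the form needed.

\emph{Reductions.} The $p$-norms of a matrix on $\mathcal X_N$ and of its transpose differ by factors polynomial in $N$. We may therefore use either $A_N^\top$ or $A_N$, in the $\infty$-norm. Near $x_0$, each has the form
\[
(Tf)(x)=N\sum_\nu c^N_\nu(x)f(x+\nu/N),
\]
with finitely many convergent polynomial coefficients of bounded degree. The limit of $\sum_\nu c_\nu^N(x)\ee^{\nu\cdot\zeta}$ is $P(x,\zeta)$ for $A_N^\top$ and $P(x,-\zeta)$ for $A_N$. At $(x_0,-\xi)$, the second symbol takes the value $z_0$ with the opposite sign of $\beta$. Choose the matrix with $\beta>0$, subtract $Nz_0$, and multiply by a constant of modulus one, which leaves $\beta$ unchanged. Keeping the names $T$, $P$ and $\xi$, we may assume that
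\[
P(x_0,\ii\xi)=0,\qquad\beta>0,\qquad\im v\ne0 .
\]

\emph{The initial packet.} Choose $0<\epsilon<\beta/\|v\|_2^2$. Since $\im v\ne0$, there is a real symmetric $M_2$ such that, with $M=-\epsilon I+\ii M_2$, the vector $w=\partial_xP+Mv$ is purely imaginary. Then
\begin{equation}\label{eq:hessian}
\re(v\cdot w)=-\re(\bar v\cdot w)=-\beta+\epsilon\|v\|_2^2<0 .
\end{equation}
Take states $x_N\to x_0$ and write $y=x-x_N$. The function $\ee^{NS(t,y)}$ solves $u'=Tu$ if
\begin{equation}\label{eq:HJ}
\partial_tS=\sum_\nu c_\nu^N(x_N+y)\,\ee^{D_\nu S},\qquad D_\nu S=N\big[S(t,y+\nu/N)-S(t,y)\big].
\end{equation}
Solve this as a formal series $\sum_kS_k(y)t^k$, starting from $S_0=\ii\xi\cdot y+\frac12y^\top My$. If $F_k$ is the coefficient of $t^k$ on the right, then $S_{k+1}=F_k/(k+1)$. All these coefficients are entire functions of $y$.

\emph{Bounds on the series.} We use Nagumo's norms \cite{Nagumo}, on domains that shrink to accommodate the shifts. Let $|\cdot|$ denote the maximum norm on $\mathbb C^s$, and let $a=\max|\nu|$. For $0\le k\le N$ put
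\[
r_k=2+a(1-k/N),\qquad\|f\|_{(k)}=\sup_{|y|<r_k}(r_k-|y|)^k|f(y)| .
\]
Then $\|f_1f_2\|_{(k+l)}\le\|f_1\|_{(k)}\|f_2\|_{(l)}$. Write $D_\nu f(y)=\int_0^1\nu\cdot\nabla f(y+\tau\nu/N)\D\tau$. Cauchy's estimate with radius $(r_{k+1}-|y|)/(k+1)$ gives
\[
\|D_\nu f\|_{(k+1)}\le\ee a(k+1)\|f\|_{(k)} .
\]
Set $m_k=\max_\nu\|D_\nu S_k\|_{(k)}$. The functions $c^N_\nu\ee^{D_\nu S_0}$ are uniformly bounded for $|y|<r_0$. Hence, for $k<N$ and a constant $C_0$ independent of $N$,
\[
m_{k+1}\le\ee a\|F_k\|_{(k)}\le C_0\,[t^k]\exp\Big(\sum_{j=1}^km_jt^j\Big),
\]
where $[t^k]$ extracts a coefficient. So $m_1,\dots,m_N$ are bounded by the Taylor coefficients of the solution of $\phi=C_0t\ee^\phi$, which is analytic at $t=0$. It follows that $|S_k|$ and $|D_\nu S_k|$ are at most $C_1^{k+1}$ for $|y|\le1$ and $k\le N$, with $C_1$ independent of $N$.

Now let $S=\sum_{k=0}^NS_kt^k$ and $\rho_0=1/(2C_1)$. For $|t|\le\rho_0$ and $|y|\le1$, both $S$ and its residual in \eqref{eq:HJ} are analytic and uniformly bounded. The residual vanishes to order $N$ at $t=0$. By the Schwarz lemma it is $O(2^{-N})$ for $|t|\le\rho_0/2$.

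\emph{The transient.} At the origin, $S=0$, $\partial_yS=\ii\xi$ and $\partial_y^2S=M$. As $N\to\infty$ we also have $\partial_tS\to0$, $\partial_t\partial_yS\to w$ and $\partial_t^2S\to v\cdot w$ there. By \eqref{eq:hessian}, the limiting Hessian of $\re S$ in the real variables $(t,y)$ is negative definite. So, for some small fixed $b,\rho>0$,
\[
\re S(t,y)\le o(1)-b(t^2+|y|^2)\qquad\text{for real }t,y\text{ with }|t|,|y|\le\rho .
\]
We take $\rho$ smaller than half of every coordinate of $x_0$. Define $u=\ee^{NS}$ for $|y|\le\rho$, and $u=0$ elsewhere. Within $O(1/N)$ of the cut-off, $u'-Tu=O(N\ee^{-b\rho^2N/2})$. Everywhere else it is at most $2^{-N}\ee^{o(N)}$.

Apply Lemma~\ref{lem:transient}, with $n=N$ and a smaller $b$, to the function $\ee^{-Nzt}u(t)$ and the matrix $B=T-Nz$. Here $\chi$ is evaluation at $x_N$, so $g(t)=S(t,0)-zt$. The hypotheses hold for all $z$ in a fixed neighbourhood of $0$ and all large $N$. This completes the proof of Theorem~\ref{thm:cme}. \qed

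\subsection{Michaelis--Menten kinetics}

Consider the network
\[
\mathrm S+\mathrm E\ \underset{k_2}{\overset{k_1}{\rightleftharpoons}}\ \mathrm C\ \underset{k_4}{\overset{k_3}{\rightleftharpoons}}\ \mathrm P+\mathrm E ,
\]
with $k_1,k_2,k_3>0$ and $k_4\ge0$. The usual model has $k_4=0$. Let $s_T,e_T>0$ be the total concentrations of substrate and enzyme, so that $x_{\mathrm S}+x_{\mathrm C}+x_{\mathrm P}=s_T$ and $x_{\mathrm E}+x_{\mathrm C}=e_T$ on $K$.

\begin{corollary}
Both conclusions of Theorem~\ref{thm:cme} hold for all these parameters. If also $k_4\le k_1$ and $k_2+k_3\le k_1\max(s_T,e_T)$, then
\[
\Sigma=\{z:|z+q|\le q\},\qquad q=k_1s_Te_T .
\]
\end{corollary}

\begin{proof}
The polytope is bounded and contains a positive point. The facet $x_{\mathrm C}=0$ is not absorbing, because of the binding reaction. This gives the first assertion.

Under the further conditions, the total rate $\sum_j\alpha_j(x)$ is at most
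\[
k_1(s_T-x_{\mathrm C})(e_T-x_{\mathrm C})+(k_2+k_3)x_{\mathrm C}.
\]
This convex function is at most $q$ at both ends of $0\le x_{\mathrm C}\le\min(s_T,e_T)$, so $\Sigma$ lies in the disc. Conversely, take $x_{\mathrm C}=0$ and let only $\xi_{\mathrm S}$ be nonzero. The symbol is then $k_1x_{\mathrm S}e_T(\ee^{-\ii\xi_{\mathrm S}}-1)$. These circles fill the disc as $x_{\mathrm S}$ runs from $0$ to $s_T$.
\end{proof}

So the conjecture in \cite{IM} holds for Michaelis--Menten kinetics with exponential growth, and reversible product formation does not remove the effect. In the parameter range above it does not even change the limiting region.

\section{Discussion}

\subsection{Contours}

Contour integral methods for matrix functions need a path on which the resolvent is moderate. It was observed in \cite{MMB} that the numerical range can look too cautious in computations. For the lattice systems of Theorem~\ref{thm:two}, no improvement of order $n$ is possible in the $2$-norm, because any contour that penetrates $\varepsilon n$ into $W(A)$ meets an exponentially large resolvent. Theorem~\ref{thm:one} says the same of the Gershgorin disc in the $1$-norm. These statements are asymptotic. They do not describe the layer of width $o(n)$ along the boundary, and our constants $c$ are far from sharp.

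\subsection{Weighted norms}

Pseudospectra depend on the norm, and a diagonal scaling makes a reversible generator symmetric. Suppose that a translation-invariant lattice generator has a stationary distribution $\pi$ of Gibbs form, with a fixed, finite, translation-invariant interaction of finite range. Then $\operatorname{diag}(\pi)^{-1/2}A\operatorname{diag}(\pi)^{1/2}$ is again local and translation invariant. It is normal exactly when the generator commutes with its time reversal. By Corollary~\ref{cor:dich}, every other such process remains exponentially ill conditioned after this natural scaling. Whether an arbitrary diagonal scaling can help is left open.

\section{Conclusions}

The large pseudospectrum of the isomerisation matrix is an instance of a general mechanism. In a large system one can construct a solution that decays in both directions of time, and its integral is an exponentially accurate pseudomode. On a lattice, this fills the interior of the numerical range when the commutator $[A,A^*]$ is extensive, and in the $1$-norm it fills the interior of the Gershgorin disc of a Markov generator. In a closed reactor with a non-absorbing facet, it fills a dense part of the range of the symbol. The exact exponential rates, and the full region in which the TASEP resolvent grows like $\ee^{cN^2}$, remain to be found.

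\end{document}
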